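# Optimal storage capacity for sequence processing and pattern reconstruction in feed-forward layered neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-temperature storage capacity of the feed-forward layered network is optimized over bilinear learning rules. The matrix that couples the patterns may be any matrix that is independent of the patterns and of the layer, has bounded norm, and generates a non-vanishing noise. All $p=\alpha N$ patterns, arranged in cycles of length $n$, must be recalled in order, one at a time, with an overlap bounded away from zero at every depth. For pattern reconstruction ($n=1$) no such rule exceeds $\alpha=0.448$. For sequence processing the capacity is unbounded. It is of order $n^{1/3}$ if each cycle is entered at its first pattern, and of order $n^{1/5}$ if it may be entered anywhere. The best overlap that can be guaranteed at large load, from the first patterns, is of order $\alpha^{-2}$. Each exponent is proved by a construction and a matching bound.

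## I. Introduction

The recall of sequences by networks with Hebb-like synapses has been studied since the early work on associative memory [1,2], and one value of the capacity recurs throughout the subject. A recurrent network storing one long sequence has capacity $\alpha\simeq0.269$ [3]. With many cycles of finite length, the capacity rises towards the same value as the cycles become longer [4]. It is also the Hebbian capacity of the layered network solved by Domany, Kinzel and Meir [5]. Much larger capacities have been reached by adding synapses, in the form of delay lines [6] or many-body interactions [7,8].

Another possibility is to keep the network and change the matrix that couples the patterns in the learning rule. Coolen and Sherrington studied a mixture of Hebbian and sequential terms at finite loading [9]. Metz and Theumann extended it to extensive loading in the layered network [10], and later treated symmetric sequences [11]. In Ref. [10] reconstruction and sequence processing have equal capacities, and a suitable matrix for the background patterns is reported to raise both from $0.269$ to $0.6438$. Recently, Aguilera and De Martino obtained the mean-field dynamics of a recurrent network with a general background matrix [12]. For orthogonal matrices with isotropic spectrum they found a capacity of about $0.27$.

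These results raise the question of how much can be gained from the matrix. In Ref. [10] only a finite block of patterns has to be recalled. With that criterion any load can be reached by scaling down the background, so we require instead that *every* stored pattern be recalled, one at a time. We work at zero temperature, with layer-independent matrices of bounded norm and non-vanishing noise.

The two tasks then behave very differently. Pattern reconstruction is impossible above $\alpha=0.448$. Sequence processing is possible at every load, and we determine, up to constant factors, the cycle length it needs and the overlap it allows.

Section II defines the model and the capacities. In Sec. III we derive the dynamics for a general matrix. The results are stated and proved in Sec. IV and discussed in Sec. V.

## II. The model

Each layer $l=0,1,2,\dots$ has $N$ units $\sigma_i(l)=\pm1$ and $p$ patterns $\xi^\mu(l)$. All pattern components are independent fair signs. The units follow $\sigma_i(l+1)=\operatorname{sgn}\sum_jJ_{ij}(l)\sigma_j(l)$, with ties decided by a fair coin, and
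$$
J_{ij}(l)=\frac1N\sum_{\mu,\rho=1}^p\xi_i^\mu(l+1)\,X_{\mu\rho}\,\xi_j^\rho(l).\tag{1}
$$
A *rule* at load $\alpha$ is a sequence of non-random real matrices $X=X_N$, with $p/N\to\alpha$, such that
$$
\sup_N\|X\|<\infty,\qquad \inf_N\frac1N\operatorname{tr}XX^{T}>0.\tag{2}
$$
Here $\|\cdot\|$ denotes the Euclidean or operator norm. All the matrices of Ref. [10] satisfy (2).

The patterns are divided into disjoint cycles of a fixed length $n$, each with a designated first pattern. The input is a pattern, $\sigma(0)=\xi^{\mu_0}(0)$, and $\mu_l$ denotes the $l$-th successor of $\mu_0$ in its cycle. The overlaps are $M^\rho(l)=N^{-1}\sum_i\xi_i^\rho(l)\sigma_i(l)$.

A rule *recalls with overlap* $m_*>0$ from a set of inputs if, for every fixed $l$,
$$
M^{\mu_l}(l)\ge m_*-o(1),\qquad \max_{\rho\ne\mu_l}|M^\rho(l)|=o(1)\tag{3}
$$
in probability as $N\to\infty$, uniformly over those inputs. Thus the correct pattern is the only condensed one on every layer. Pattern reconstruction is the case $n=1$. No stationarity is assumed.

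Three quantities measure the best possible performance:

- $\alpha_c(n)$ is the supremum of the loads at which some rule recalls, with some $m_*>0$, from the first patterns of all cycles.
- $\alpha_c^{\rm any}(n)$ is the same supremum when all $p$ patterns must work as inputs.
- $m_c(\alpha)$ is the supremum of $m_*$ for recall from the first patterns, over all $n$ and all rules at load $\alpha$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Dynamics of the network

We extend the signal-to-noise analysis of Refs. [5,10] to a general matrix. Put
$$
m(x)=\operatorname{erf}(x/\sqrt2),\qquad \kappa(x)=\sqrt{2/\pi}\,e^{-x^2/2},\qquad d(x)=m-x\kappa=\int_0^x s^2\kappa(s)\,ds,
$$
and $\phi=\sqrt{m^2+\kappa^2}$. Since $(\phi^2)'=2\kappa d$, both $d$ and $\phi$ increase to $1$ on $x\ge0$. With $\lambda(x)=d/(x\kappa)=\sum_{j\ge1}x^{2j}/(2j+1)!!$, we have
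$$
\lambda(x)\le x^2/2,\qquad d(x)^2\ge x^6/40\qquad(|x|\le1).\tag{4}
$$
Let $e_\rho$ be the unit vectors of $\mathbb R^p$, and define
$$
R_t(\rho)=\|e_\rho^TX^t\|^2,\qquad \tilde R_t(\rho)=\|X^te_\rho\|^2,\qquad \tau_t=\frac1N\sum_\rho R_t(\rho)=\frac1N\sum_\rho\tilde R_t(\rho).
$$
Similar traces describe the noise in the recurrent model of Ref. [12].

For each $N$ and each input we define a deterministic recursion. Start from $v(0)=0$, $K_0=0$, $d_0=1$, and set
$$
f(l)=K_lv(l)+d_le_{\mu_l},\qquad v(l+1)=Xf(l).\tag{5}
$$
For $l\ge1$, writing $K_{l,j}=\prod_{j<i<l}K_i$, set
$$
s_l=v^{\mu_l}(l),\qquad D_l=\sum_{0\le j<l}K_{l,j}^2\tau_{l-j},\qquad \Delta_l^2=\|v(l)\|^2-s_l^2+D_l,\tag{6}
$$
$$
x_l=s_l/\Delta_l,\qquad K_l=\kappa(x_l)/\Delta_l,\qquad d_l=d(x_l)=\lambda_lK_ls_l,\tag{7}
$$
where $\lambda_l=\lambda(x_l)$. These definitions give $\Delta_l^2\ge\tau_1$ and
$$
\|f(l)\|^2+K_l^2D_l=\phi(x_l)^2\le1,\qquad K_l^2D_l\le2/\pi.\tag{8}
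$$
For fixed $l$, all these quantities are bounded in $N$.

**Lemma 1.** *A rule recalls with overlap $m_*$ from a set of inputs if and only if, for every fixed $l\ge1$ and uniformly over those inputs,*
$$
\max_{\rho\ne\mu_l}|v^\rho(l)|\to0\tag{9}
$$
*and $m(x_l)\ge m_*-o(1)$.*

*Proof.* It suffices to treat an arbitrary sequence of inputs. Put $w(0)=e_{\mu_0}$ and $w(l)=XM(l-1)$, so that $\sigma_i(l)=\operatorname{sgn}(\xi_i(l)\cdot w(l))$. Let $F(w)=\langle\xi\operatorname{sgn}(\xi\cdot w)\rangle$, where the brackets average over $\xi\in\{\pm1\}^p$. Bessel's inequality gives $\|F\|\le1$.

Conditionally on the earlier layers, $\zeta(l)=M(l)-F(w(l))$ is a mean of $N$ independent centred vectors with covariance $I-FF^T$. Since $|a\cdot\xi_i\sigma_i|=|a\cdot\xi_i|$, the sub-Gaussian Hoeffding inequality [13] gives
$$
\operatorname{Prob}(|a\cdot\zeta|>t\|a\|)\le2e^{-cNt^2}\tag{10}
$$
for any $a$ determined by the earlier layers. For a matrix $B$ of bounded norm, $\|B\zeta\|^2$ has conditional mean $N^{-1}\operatorname{tr}B^TB+O(1/N)$. Its variance is $O(1/N)$. Indeed, in the double sum over sites the $N$ diagonal terms are independent and of size $O(1/N)$, while the terms of distinct unordered pairs are uncorrelated and have variance $O(N^{-3})$.

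Suppose inductively that, in norm and in probability,
$$
F(w(j))=K_jw(j)+d_je_{\mu_j}+o(1)\tag{11}
$$
for all $j<l$. This is exact for $j=0$. Then
$$
w(l)=v(l)+\sum_{j<l}K_{l,j}X^{l-j}\zeta(j)+o(1).
$$
Equation (10) controls all coordinates of the noise terms, by a union bound, and all cross terms in the squared norm. Hence
$$
\|w(l)-v(l)\|_\infty=o(1),\qquad \|w(l)\|^2=\|v(l)\|^2+D_l+o(1).\tag{12}
$$

Assume first that (9) holds on layer $l$. By (12) and the central limit theorem, $\xi\cdot w$ is asymptotically $s_l\xi^{\mu_l}$ plus an independent Gaussian of variance $\Delta_l^2$. Thus $F^{\mu_l}=m(x_l)+o(1)$. For the other components, replace $\operatorname{sgn}$ by $g(h)=m(h/\varepsilon)$. By Bessel's inequality, the change of $F$ tends to zero in norm as $N\to\infty$ and then $\varepsilon\to0$. Taylor's formula gives
$$
\langle\xi^\rho g(\xi\cdot w)\rangle=w^\rho\big[\langle g'(\xi\cdot w)\rangle+O_\varepsilon(|w^\rho|)\big],
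$$
and $\langle g'\rangle-K_l$ vanishes in the same limit. This proves (11) for $j=l$. By (10), $M^{\mu_l}(l)=m(x_l)+o(1)$ and all other overlaps vanish uniformly.

Assume instead that (9) first fails on layer $l$. Along a subsequence, $|v^\rho(l)|\ge2t>0$ for some $\rho\ne\mu_l$. With high probability we then have $|F^\rho|\ge\operatorname{Prob}(|Y|<t)$, where $Y=\sum_{\rho'\neq\rho}\xi^{\rho'}w^{\rho'}$. Choose $\varepsilon_N\to0$ so slowly that $\|w-v\|_\infty/\varepsilon_N\to0$ in probability. Only $O(\varepsilon_N^{-2})$ coordinates have $|v^{\rho'}|>\varepsilon_N$. By (12), the remaining coordinates contribute to $Y$ an asymptotically Gaussian term whose variance is bounded and at least $\tau_1-o(1)$. The rest of $Y$ is independent of this term and has bounded variance. So $|F^\rho|$ stays bounded away from zero, and (3) fails. ∎

For the purely sequential rule, $Xe_{\mu_l}=e_{\mu_{l+1}}$, the recursion reduces to the monotone map $x_{l+1}^2=m(x_l)^2/[\alpha+\kappa(x_l)^2]$ of Ref. [5]. Therefore
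$$
\alpha_c(n)\ge\alpha_c^{\rm any}(n)\ge\max_x\,[m^2/x^2-\kappa^2]\simeq0.269.\tag{13}
$$

## IV. Results

The following statements refer to the rules (1), (2) and to recall in the sense of (3).

**Theorem 1.** *For every cycle length $n\ge1$,*
$$
c\,n^{1/3}\le\alpha_c(n)\le C\,n^{1/3},\qquad c\,n^{1/5}\le\alpha_c^{\rm any}(n)\le C\,n^{1/5}.
$$

**Theorem 2.** *For every load $\alpha\ge1$, $\;c\,\alpha^{-2}\le m_c(\alpha)\le C\,\alpha^{-2}$.*

**Theorem 3.** *The capacity for pattern reconstruction satisfies*
$$
\alpha_c(1)\le\frac{2}{3^{2/3}\pi}\,\frac{\Gamma(1/3)}{\Gamma(2/3)^2}<0.448.
$$

The lower bounds are proved in Sec. IV A, the matching upper bounds in Sec. IV B, and Theorem 3 in Sec. IV C.

### A. Rules with unbounded capacity

The matrix has two parts. A *carrier* of small relative rank is shared by all cycles. It moves the signal along and collects little noise per layer. Once per cycle, a chain of *gates* restores the signal. Each gate annihilates the linear term $K_lv(l)$ of (5), together with the accumulated noise, and amplifies the nonlinear term $d_le_{\mu_l}$.

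Orthogonal shift registers are a known way of holding a signal in noise [14], and isolating a nonlinear term by cancelling the linear one goes back to the feed-forward amplifier [15]. Here the two ideas are combined in the space of patterns.

**The matrix.** Fix $\alpha\ge1$ and put $\theta=1/(8\alpha)$. Let $\eta=2^{-g}$ be the largest power of $1/2$ not exceeding $\theta$ (case I, input at the first pattern) or $\theta^2$ (case II, any input). Define
$$
C_1=40\cdot15^3,\qquad c_1=1/(50C_1),\qquad c_0=c_1^3/1280,
$$
and take any $n$ for which
$$
\delta:=\alpha/n\le c_0\eta^2.\tag{14}
$$
This holds for all $n\ge C\alpha^3$ in case I, and for all $n\ge C\alpha^5$ in case II. Put $\epsilon=\theta\delta=1/(8n)$ and $L=n-g$. Note that $L\ge g$ and $\theta\ge1/n$.

There are $q=\lfloor\delta N\rfloor$ cycles. In $\mathbb R^q$ choose three disjoint groups of coordinates, of sizes $\lfloor\theta q\rfloor$, $\lfloor q/4\rfloor$ and $\lfloor q/4\rfloor$. For $t\in\mathbb Z$, let $S^t$ shift the first group cyclically by $t$ places and annihilate all other coordinates. In particular, $S^0$ is a projection. Let $P_0$ and $P_1$ project on the other two groups.

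Conjugate all these matrices by one orthogonal matrix, chosen so that
$$
\max_{a,b}\big|B_{ab}-\delta_{ab}\,q^{-1}\operatorname{tr}B\big|\to0\tag{15}
$$
uniformly over $B=S^t,P_0,P_1$. A Haar-distributed matrix with columns $o_a$ has this property with high probability. Indeed, $o_a\cdot Bo_a$ is a 2-Lipschitz function on the sphere with mean $q^{-1}\operatorname{tr}B$. Given $o_a$, the entry $o_a\cdot Bo_b$ with $b\ne a$ is a centred 1-Lipschitz function of $o_b$. Concentration on the sphere [13] bounds the probability of a deviation $\varepsilon$ by $2e^{-cq\varepsilon^2}$, and there are only $O(q^3)$ entries.

Label a pattern by $(k,a)$, where $k$ is its position modulo $n$ and $a$ is its cycle. The first patterns have $k=0$. Define
$$
\omega_0=1,\qquad \omega_k=\tfrac18\big(n^{-1}+2^{-k}+2^{k-L}\big)\quad(0<k<L),\qquad \omega_L=1-\sum_{0<k<L}\omega_k\ge\tfrac58 .
$$
The non-zero $q\times q$ blocks of $X$ are those of the carrier and those of the gates:
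$$
X^{(k,j)}=\sqrt{\omega_k\omega_j}\,S^{j+1-k}\qquad(1\le k\le L,\ 0\le j\le L),\tag{16}
$$
$$
X^{(L+i,\,L+i-1)}=(2^i\delta)^{-1/2}P_{i\bmod2}\qquad(1\le i\le g).\tag{17}
$$
The last gate leads to position $L+g\equiv0$.

**Reduced dynamics.** The three groups are mutually orthogonal, so every term of $X^2$ that contains a gate vanishes. For $t\ge2$, the matrix $X^t$ therefore has the blocks $\sqrt{\omega_k\omega_j}S^{j+t-k}$. From now on we take $N\to\infty$ at fixed $l$. Then
$$
\tau_1=2\epsilon+D_g,\qquad \tau_t=2\epsilon\quad(t\ge2),\qquad D_g:=\sum_{i=1}^g2^{-i-2}\le\tfrac14,
$$
and (2) holds. In this subsection $D_g$ always denotes this gate noise.

Let $\mu_l=(k,a)$ with $0\le k<n$. For $1\le j\le L$, block $j$ of $v(l)$ is $\sqrt{\omega_j}S^{-j}y(l)$, where $y(0)=0$ and
$$
y(l+1)=\sum_{j=0}^L\sqrt{\omega_j}\,S^{j+1}f^{(j)}(l)=K_lSy(l)+d_l\sqrt{\omega_k}\,S^{k+1}e_a.\tag{18}
$$
The last term is absent if $k>L$. Hence $y(l)$ is a combination of the vectors $S^te_a/\sqrt\theta$ with $t\ge1$ and $t\equiv k\pmod n$. By (15), these vectors are asymptotically orthonormal.

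Block $L+i$ of $v(l)$ equals $(2^i\delta)^{-1/2}d_{l-1}P_{i\bmod 2}e_a$ if $k\equiv L+i$, and vanishes otherwise. By (15), the only component of $v(l)$ that survives in the limit is $(k,a)$. This proves (9), and it remains to bound $x_l$ from below.

For $1\le k\le L$, let $A$ be the coefficient of $S^ke_a/\sqrt\theta$ in $y(l)$, and put $A=0$ at the other positions. Let $B=\|y(l)\|^2-A^2+D_l-D_g$. With primes denoting the next layer,
$$
A'=KA+d\sqrt{\omega_k\theta},\qquad B'=K^2B+2\epsilon\qquad(0\le k<L).\tag{19}
$$
Equation (18) gives $\|y(l+1)\|^2\le2\|f(l)\|^2$. Together with (8), this gives $A^2+B+D_g\le3$ on every layer $l\geq1$. The signal-to-noise ratios are
$$
x^2=\frac{\omega_k\theta A^2}{(1-\omega_k\theta)A^2+B+D_g}\qquad(1\le k\le L),\tag{20}
$$
$$
x^2=\frac{E/4}{3E/4+B+D_g},\qquad E=\frac{d_{l-1}^2}{2^{i+2}\delta}\qquad(k\equiv L+i).\tag{21}
$$
In both formulas the denominator is $\Delta^2$. By induction all $x_l$ are positive.

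Call a layer at position $0$ *clean* if $d^2\ge1/C_1$ and $K^2\le\theta$. An input at position $0$ is clean. We show that a clean layer is followed, one period later, by another clean layer.

**Passage through the carrier.** Put $T=1/A^2$, $V=1+BT$ and $U=V+2\epsilon T$. For $1\le k<L$, Eq. (20) gives $x^2\le1/7$, so $\kappa^2\ge1/2$. Since $A'\ge KA$, Eq. (19) yields
$$
T'\le2V+T/2,\qquad V'\le V+2\epsilon T',\qquad U'\le(1+1/n)\,U.
$$
Start at a position $k_0\ge1$ with values $U_0,T_0$. For $k_0\le k\le L$ we obtain $V\le3U_0$ and $T\le12U_0+2^{k_0-k}T_0$. Therefore
$$
x^2\ge\frac{\omega_k\theta}{V+T/4}\ge\frac{\omega_k\theta}{6U_0+2^{k_0-k-2}T_0}.\tag{22}
$$

After a clean layer we have $k_0=1$, $T_0\le C_1/\theta$ and $B\le3\theta+2\epsilon$, so that $U_0\le5C_1$. Using $\omega_k\ge(n^{-1}+2^{-k})/8$ and $2^{-L}\le\theta$, we find
$$
x^2\ge\frac{\theta}{240\,C_1n}\quad(1\le k\le L),\qquad x^2\ge c_1\theta\ge c_1\eta\quad(k=L).\tag{23}
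$$

**Passage through the gates.** Suppose that $d^2\ge(c_12^{i-1}\eta)^3/40$ at position $L+i-1$. For $i=1$ this follows from (4) and (23). By (14) and (21), at position $L+i$ we have
$$
E\ge\frac{c_1^3\,4^i\eta}{1280\,c_0}=4^i\eta,\qquad x^2\ge\frac{\min(E,1)}{15}\ge\frac{2^i\eta}{15},\qquad K^2\le\frac1E.\tag{24}
$$
By (4), the hypothesis passes to the next gate. At $i=g$ we get $x^2\ge1/15$, hence $d^2\ge1/C_1$, and $K^2\le\eta\le\theta$. This layer is clean.

In case I it follows that $x_l^2\ge c/(\alpha n)$ for all $l$. The rule therefore recalls with overlap at least $c(\alpha n)^{-1/2}$.

**Other inputs.** Consider case II. An input at a position $L\le k<n$ has $d_0=1$, so (24) applies at once. An input at a position $0<k<L$ gives, at $k_0=k+1$,
$$
T_0=\frac1{\omega_k\theta}\le\frac{2^{L-k+3}}\theta,\qquad U_0=1+\frac{4\delta}{\omega_k}\le1+32\alpha\le\frac5\theta .
$$
By (22), position $L$ is reached with $x^2\ge5\theta^2/272\ge c_1\eta$, and (24) applies again. Every input thus reaches a clean layer within one period. The overlaps in these finitely many transients are positive, so the rule recalls from every pattern.

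Taking $\alpha=(n/C)^{1/3}$ or $\alpha=(n/C)^{1/5}$ proves the lower bounds of Theorem 1 for large $n$, and (13) covers the remaining $n$. Taking $n=\lceil C\alpha^3\rceil$ in case I proves the lower bound of Theorem 2. ∎

### B. Bounds for sequence processing

Now let $X$ be any rule. We work with (5)–(7) at finite $N$ and write $\alpha$ for $p/N$.

The starting idea is that a signal of bounded amplitude, carried linearly through $t$ noisy steps, has a squared signal-to-noise ratio of order at most $1/t$. Related bounds were given by Ganguli, Huh and Sompolinsky [16]. We must also control the nonlinear terms, and the fact that the noise depends on the input through the $K_l$.

**An estimate for every trajectory.** Define
$$
G_0=1,\qquad G_t=\sum_{u=1}^t\tau_uG_{t-u},\qquad Q_t(\rho)=\frac1{G_t}\sum_{u=1}^tR_u(\rho)\,G_{t-u}.
$$
These quantities do not depend on the input, and $\sum_\rho Q_t(\rho)=N$.

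The sum $H_l=\sum_{j<l}K_{l,j}^2G_{l-j}$ satisfies $H_0=0$ and
$$
H_l=\sum_{i<l}K_{l,i}^2\tau_{l-i}\,(1+K_i^2H_i).
$$
Since $1+6/\pi<3$, induction with (8) gives
$$
H_l\le3D_l\le3\Delta_l^2.\tag{25}
$$

Fix $j<l$. Iteration of (5) gives
$$
v(l)=K_{l,j}X^{l-j}f(j)+\sum_{j<i<l}K_{l,i}\,\lambda_iK_is_i\,X^{l-i}e_{\mu_i}.\tag{26}
$$
Put $\psi_i=s_i^2/(K_{i,j}^2G_{i-j})$ and $Y_l=\|f(j)\|^2+\sum_{j<i<l}\lambda_i^2\psi_i$. The $\mu_l$ component of (26) implies
$$
\sqrt{G_{l-j}\psi_l}\le\sqrt{R_{l-j}(\mu_l)}\,\|f(j)\|+\sum_{j<i<l}\sqrt{R_{l-i}(\mu_l)G_{i-j}}\;\lambda_i\sqrt{\psi_i}.
$$
By Cauchy–Schwarz, $\psi_l\le Q_{l-j}(\mu_l)Y_l$. Hence $Y_{l+1}\le[1+\lambda_l^2Q_{l-j}(\mu_l)]Y_l$, and we obtain
$$
s_l^2\le K_{l,j}^2G_{l-j}\,Q_{l-j}(\mu_l)\,Y_l,\qquad Y_l\le\|f(j)\|^2\exp\sum_{j<i<l}\lambda_i^2Q_{i-j}(\mu_i).\tag{27}
$$

Let $\rho=\mu_{l_0}$ be a pattern on the trajectory, with successors $\rho_t$, and define
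$$
W_t=\frac1{t^2}\sum_{u=1}^tQ_u(\rho_t),\qquad \Lambda_t=\Big(\sum_{u=1}^tuW_u^3\Big)^{1/3}.
$$

**Lemma 2.** *If $\Lambda_t\le1/4$, then $x_{l_0+t}^2\le4W_t\le t^{-1/3}$.*

*Proof.* Put $l=l_0+t$ and take the geometric mean of (27) over $j=l_0,\dots,l-1$. Bound geometric means by arithmetic means, and use (25) and $\|f(j)\|\le1$. The result is
$$
x_{l_0+t}^2\le3W_t\exp\sum_{0<u<t}\lambda_{l_0+u}^2\,uW_u .
$$
The hypothesis gives $4W_u\le u^{-1/3}\le1$ for $u\le t$. If the claim holds for all $u<t$, then $\lambda_{l_0+u}\le2W_u$ by (4). The exponent is then at most $4\Lambda_t^3\le1/16$. Since $3e^{1/16}<4$, the induction closes. ∎

From now on choose $\rho$ uniformly among the $p$ patterns, and let $\mathbb E$ denote this average. Each $\rho_t$ is also uniform, so
$$
\mathbb E\,Q_u(\rho_t)=1/\alpha,\qquad \mathbb E\,W_t=1/(\alpha t).
$$
The trajectory from the first pattern of its cycle reaches $\rho$ on a layer $l_0<n$.

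**The overlap.** Let $\alpha\ge30$ and $t=\lfloor(\alpha/30)^3\rfloor$. Then
$$
\mathbb E\Lambda_t\le\sum_{u\le t}u^{1/3}\,\mathbb EW_u\le3t^{1/3}/\alpha\le1/10.
$$
By Markov's inequality, the events $\Lambda_t>1/4$ and $W_t>2/(\alpha t)$ have probabilities at most $2/5$ and $1/2$. Some $\rho$ avoids both. For this $\rho$, Lemma 2 gives
$$
x_{l_0+t}^2\le8/(\alpha t)\le C\alpha^{-4}.
$$
Since $m(x)\le|x|$ and $l_0+t$ is bounded in $N$, Lemma 1 gives $m_*\le C\alpha^{-2}$. For bounded $\alpha$ the bound is trivial. This completes the proof of Theorem 2. ∎

**The capacity.** We now use the periodicity of $\rho_t$. Introduce also the column quantities
$$
\tilde Q_t=\frac1{G_t}\sum_{i=0}^{t-1}\tilde R_{t-i}(\rho_i)\,G_i,\qquad \tilde W_t=\frac1t\sum_{0<j<t}\tilde Q_j ,
$$
for which $\mathbb E\tilde Q_t=1/\alpha$. For $r\ge0$, let $I_r$ be the set of integers in $[2^r,2^{r+1})$, let $\chi_r=\min(1,n2^{-r})$, and put
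$$
Z_r=\chi_r^{-1}\max_{t\in I_r}W_t+\max_{t\in I_r}\tilde W_t+2^{-r}\sum_{t\in I_r}\big[tW_t+Q_t(\rho_t)\big].
$$

The maximum of $W_t$ is at most $\sum_{t\in I_r}W_t$, whose mean is at most $1/\alpha$. It is also at most $4^{-r}\sum_{u<2^{r+1}}\sum_{k=1}^nQ_u(\rho_k)$, whose mean is at most $2n2^{-r}/\alpha$. Each of the three terms of $Z_r$ thus has mean at most $2/\alpha$.

For $a=3,5$, define $Z^{(a)}=\sum_r(2^r\chi_r^2)^{1/a}Z_r$. Since $2^r\chi_r^2=\min(2^r,n^22^{-r})$, summing two geometric series gives the first of the inequalities
$$
\mathbb EZ^{(a)}\le Cn^{1/a}/\alpha,\qquad \sum_r2^r\chi_r^2Z_r^a\le\big(Z^{(a)}\big)^a.\tag{28}
$$
The second holds because all terms are non-negative.

The definition of $Z_r$ gives $\sum_{t\in I_r}tW_t^3\le2^r\chi_r^2Z_r^3$. Hence $\Lambda_t\le Z^{(3)}$ for all $t$. If $\alpha>Cn^{1/3}$, some $\rho$ has $Z^{(3)}\le1/4$, and Lemma 2 gives $x_{l_0+t}^2\le t^{-1/3}$ for every $t$, uniformly in $N$. By Lemma 1 no $m_*>0$ is possible. Thus $\alpha_c(n)\le Cn^{1/3}$.

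If every pattern must work as an input, take $\mu_0=\rho$. Take norms in (26) with $j=0$ and apply Cauchy–Schwarz as before. This gives
$$
\|v(l)\|^2\le K_{l,0}^2G_l\,\tilde Q_lY_l\le3\Delta_l^2\,\tilde Q_lY_l.
$$
Also $\|f(l)\|\le(1+\lambda_l)K_l\|v(l)\|$. Whenever $|x_l|\le1$, Eq. (27) therefore implies
$$
\|f(l)\|^2\le5\,\tilde Q_l\,e^{\mathcal E_l},\qquad \mathcal E_l:=\sum_{0<i<l}\lambda_i^2\big[iW_i+Q_i(\rho_i)\big].\tag{29}
$$

Write $Z=Z^{(5)}$. From (25) and (27), $x_1^2\le3W_1\le3Z$. Let $l\ge2$, and suppose that $\mathcal E_l\le1$ and that $|x_i|\le1$ for $0<i<l$. Take the geometric mean of (27) over $j=1,\dots,l-1$, this time bounding $\|f(j)\|^2$ by (29). For $l\in I_r$ we obtain
$$
x_l^2\le CW_l\tilde W_l\le C\chi_rZ_r^2\le C\,2^{-2r/5}Z^2.\tag{30}
$$
For small $Z$, these bounds up to layer $l$, together with (4) and (28), give
$$
\mathcal E_{l+1}\le CZ^3+C\sum_r(\chi_rZ_r^2)^2\,2^rZ_r\le C(Z^3+Z^5).
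$$

If $Z$ is below a small absolute constant, the hypotheses hold at $l=2$ and pass from each layer to the next. Then (30) forces $x_l\to0$, uniformly in $N$. By (28), such an input exists once $\alpha>Cn^{1/5}$. This completes the proof of Theorem 1. ∎

### C. Pattern reconstruction

For $n=1$ a different argument gives an explicit constant. We first show that
$$
\phi(x)^2d(x)\le\tfrac13(2/\pi)^{3/2}x^3\qquad(x\ge0).\tag{31}
$$
With $y=x^2$, write $d=\frac13\sqrt{2/\pi}\,x^3\Psi(y)$. The function $\Psi$ is decreasing, and
$$
\Psi(y)=3\int_0^1s^2e^{-ys^2/2}ds\le1-\frac{3y}{10}+\frac{3y^2}{56}.
$$
For $y\ge1.8$ this gives $\Psi\le\Psi(1.8)<0.634<2/\pi$, and (31) follows from $\phi\le1$.

For $y\le1.8$, integration of $(\phi^2)'=2\kappa d$ gives $\frac\pi2\phi^2\le1+y^2/6$. Hence
$$
\frac\pi2\phi^2\Psi\le1+y\Big[-\frac3{10}+\frac{37y}{168}-\frac{y^2}{20}+\frac{y^3}{112}\Big].
$$
The bracket is increasing in $y$ and negative at $y=1.8$. This proves (31).

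Define $\gamma_t$ by $(1-z)^{-1/3}=\sum_{t\ge1}\gamma_tz^{t-1}$. These coefficients are positive and decreasing, and Gauss's summation formula gives
$$
\Sigma:=\sum_t\gamma_t^2={}_2F_1(\tfrac13,\tfrac13;1;1)=\Gamma(1/3)/\Gamma(2/3)^2 .
$$
Put $r_t(\mu)=R_t(\mu)/\tau_t$, or $0$ if $\tau_t=0$. Since $\sum_\mu r_t(\mu)\le N$, for each $N$ there is an input $\mu$ with $\sum_t\gamma_t^2r_t(\mu)\le\Sigma N/p$.

Suppose that the rule recalls. For these inputs, pass to a subsequence in $N$ along which every $x_l$ converges. Let $\bar x$ be the upper limit, as $l\to\infty$, of the limiting values. It is positive by Lemma 1, and finite because $x_l^2\le\|X\|^2/\tau_1$. Write $\bar d=d(\bar x)$, $\bar\phi=\phi(\bar x)$ and $z=1-\bar d/\bar\phi\in(0,1)$.

Fix $t_0$, and set $a_t=\sum_{u=t}^{t_0}\gamma_uz^{u-t}$ and $a_{t_0+1}=0$. Then $a_t\ge a_{t+1}$ and $a_t-za_{t+1}=\gamma_t$. For $l>t_0$, Eq. (5) gives the telescoping identity
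$$
a_1v(l)=\sum_{t=1}^{t_0}K_{l,l-t}X^t\big[(a_t-a_{t+1})f(l-t)+a_{t+1}d_{l-t}e_\mu\big].
$$
By (8) and the monotonicity of $\phi$ and $d$, the norm of the bracket has upper limit at most $(a_t-a_{t+1})\bar\phi+a_{t+1}\bar d=\bar\phi\gamma_t$.

Take the $\mu$ component and apply Cauchy–Schwarz, using $\sum_tK_{l,l-t}^2\tau_t\le\Delta_l^2$. Letting first $N$ and then $l$ tend to infinity gives
$$
a_1^2\,\bar x^2\le\bar\phi^2\,\Sigma/\alpha .
$$
As $t_0\to\infty$, $a_1\to(\bar\phi/\bar d)^{1/3}$. By (31),
$$
\alpha\le\Sigma\,\frac{(\bar\phi^2\bar d)^{2/3}}{\bar x^2}\le\frac{2\,\Sigma}{3^{2/3}\pi}=0.4471\ldots
$$
This proves Theorem 3. ∎

## V. Discussion and conclusions

We have determined, up to constant factors, how far the interaction matrix can raise the capacity of the layered network when all patterns must be recalled. For reconstruction the optimum lies between $0.269$ and $0.448$. The load $0.6438$ reported in Ref. [10] for a finite block therefore cannot be shared by all the patterns under any of the rules considered here.

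For sequences every load is attainable, with pairwise synapses and no delays. The equality of the two capacities in Ref. [10] thus does not survive optimization over the matrix. There is no conflict with the limit $\alpha=2$ for error-free storage [17], since most overlaps are small at large load.

The exponents come from the cubic behavior of $d(x)$. A signal leaves the shared carrier with $x^2\sim1/\alpha$, and a gate maps $x^2$ to about $x^6n/\alpha$. Restoration therefore needs $n\gtrsim\alpha^3$. An input in the middle of a cycle loses one more factor $\alpha$ in $x^2$, which leads to $n\gtrsim\alpha^5$. Section IV B shows that no other rule improves these exponents.

By (15), every entry of our matrix tends to zero except those that link a pattern to its successor. Entry by entry it approaches a weighted sequential rule. The gain comes from the collective effect of the vanishing entries.

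The results concern zero temperature and single-pattern recall, with $N\to\infty$ taken before the depth. They do not cover states with several condensed overlaps. The constants in the construction are very small and have not been optimized, so the gain is established only for very long cycles. The exact value of $\alpha_c(1)$, the shortest cycle length at which $0.269$ can be exceeded, and the corresponding exponents for recurrent networks are not determined here.
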